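# When is In-context Adaptivity Automatic? A Sharp Threshold for Transformers Pretrained on Arbitrary Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Transformers pretrained on a mixture $\pi=\lambda\pi_0+(1-\lambda)\nu$ of regression tasks in dimension $d$, where $\pi_0$ generates easy tasks of smoothness $\beta$ and $\nu$ generates hard tasks of smoothness $\alpha<\beta$. Ma, Wang and Samworth (2025) showed that when both components have independent wavelet coefficients, the easy tasks are learned in-context at the optimal rate. We ask whether this remains true when nothing is assumed about the components beyond their smoothness. We prove that it does if and only if

$$\beta\le\beta_*:=\max\{4\alpha+d/2,\ 3d/2\}.$$

Above this threshold, the worst-case rate on the easy tasks saturates at $n^{-2\beta_*/(2\beta_*+d)}$. This happens even if $\pi_0$ is the wavelet prior, the model is correctly specified and the test tasks are drawn from $\pi_0$ itself. For the wavelet prior, we also determine the worst-case risk over every chi-squared ball of test distributions, up to constants. Finally, we obtain the corresponding threshold for multi-index models.

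## 1 Introduction

A pretrained Transformer can predict the response at a query from a prompt of examples, with its parameters held fixed. This ability is called *in-context learning* (ICL). Pretraining corpora contain tasks of very different difficulties, and one would like the hard tasks not to slow down learning on the easy ones.

Ma, Wang and Samworth (2025) proved a guarantee of this kind. Their pretraining prior is a finite mixture of random wavelet series of different smoothness levels. They show that a large Transformer learns the posterior regression function of this prior, and so attains the optimal rate at each level, also under distribution shift. Their argument needs each hard component to put very little mass near any given easy task, which follows from the independence of the wavelet coefficients.

A corpus need not have this property. Its hard part may be a finite pool of tasks, may consist of perturbed copies of easy tasks, or may come from an untrusted source. We therefore ask how much of in-context adaptivity follows from mixing alone. We call adaptivity *automatic* for a pair of difficulty levels if the minimax rate of the easy class is attained on the easy component, whatever the two component distributions are.

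> **Informal theorem.** *Suppose that a Transformer is pretrained on a mixture of $\beta$-smooth and $\alpha$-smooth tasks, where $\alpha<\beta$. Adaptivity is automatic exactly when $\beta\le\max\{4\alpha+d/2,\,3d/2\}$. For larger $\beta$, some distribution of hard tasks slows down learning on the easy tasks by a power of the context length.*

The threshold comes from hypothesis testing. The hard component can contain perturbations of easy tasks of size $\rho$, where $\rho$ is the minimax detection radius. The prompt cannot rule these out, so the posterior may lie at distance $\rho$ from the truth. We show that the posterior mean averages away most of this error, leaving a risk of order $\rho/\sqrt n$ in the worst case. Comparing $\rho/\sqrt n$ with $n^{-2\beta/(2\beta+d)}$ gives $\beta_*$.

### 1.1 Contributions

- In Proposition 2.1, we bound the ICL excess risk for arbitrary pretraining and test distributions. The complexity of the test tasks enters only linearly, and the other pretraining tasks amplify only the distribution shift.
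- In Sections 4.1 and 4.2, we deduce that adaptivity is automatic below the threshold, for Besov classes and for multi-index models.
- In Section 4.3, we prove that the threshold is sharp. For Besov classes the bounds match for every chi-squared radius, and only the hard component of the prior of Ma et al. is altered.

### 1.2 Related work

**In-context learning.** Besides Ma et al. (2025), the closest work is that of Wakayama and Suzuki (2026). They show that the true mixture component is identified exponentially fast, provided that each example separates it from the other components by a fixed amount. Our classes are nested, and we assume no separation. Kim et al. (2024), Ching et al. (2026) and Anato et al. (2026) obtain nonparametric rates by approximating specific estimators with Transformers. Raventós et al. (2023) study pretraining on finite pools of tasks. Bounds averaged over context lengths hold for arbitrary mixtures (Yang and Barron, 1999; Jeon et al., 2024), but they do not give the rate at a specified length.

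**Posterior contraction and exponential weights.** The adaptation theorem of Ghosal, Lember and van der Vaart (2008) assumes that larger models have very small mass near the truth. Lember and van der Vaart (2007) enforce this with weights that depend on $n$. Without any control of the rest of the prior, posteriors can be inconsistent (Barron, Schervish and Wasserman, 1999). Tempering removes the need for such control (Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Likewise, the oracle inequalities of Leung and Barron (2006) and Dalalyan and Tsybakov (2008) hold for any prior once the noise variance in the likelihood is doubled. Pretraining, however, targets the untempered posterior mean. We start from the same application of Stein's lemma as Leung and Barron.

**Testing and random coding.** The detection radius and the random-sign perturbations are due to Ingster; see Ingster and Suslina (2003). The same radius limits the adaptivity of confidence balls (Robins and van der Vaart, 2006). Our lower bound draws on soft covering (Wyner, 1975; Han and Verdú, 1993) and on the condensation transition of the random energy model (Derrida, 1981).

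## 2 Problem set-up and an ICL excess risk bound

Let $P_X$ be a distribution on $\mathcal X\subseteq\mathbb R^d$. A *task* is a measurable function $g:\mathcal X\to[-R,R]$. Its examples are independent copies of $(X,g(X)+\xi)$, where $X\sim P_X$ and $\xi\sim N(0,1)$ are independent. Other noise levels are covered by rescaling. A *prior* is the law of a jointly measurable random task.

For a pretraining prior $\pi$ and $n$ examples $\mathcal D_n$, the *posterior regression function* is $g_\pi(x,\mathcal D_n):=\int g(x)\,d\pi(g\mid\mathcal D_n)$. For a test distribution $\mu$, the *ICL excess risk* of a predictor $f$ is

$$\mathcal R_\mu(f):=\mathbb E_\mu\{f(X,\mathcal D_n)-g^\circ(X)\}^2 .$$

Here $g^\circ\sim\mu$ generates $\mathcal D_n$, and the query $X\sim P_X$ is independent of both. The expectation includes any pretraining randomness.

Put $N:=n+1$, and let $P^N_\mu$ be the law of $N$ examples from one task drawn from $\mu$. If $\pi\ge\lambda\pi_0$ and $\chi^2(\mu,\pi_0)\le\kappa$, then

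$$\mathrm{KL}(P_\mu^N,P_\pi^N)\le \mathrm{KL}(\mu,\pi)\le\log\{(1+\kappa)/\lambda\}.\tag{1}$$

We measure the complexity of a class $\mathcal G$ through its covering numbers:

$$H_n(\mathcal G):=1+\inf_{\epsilon>0}\bigl\{\log\mathcal N(\epsilon,\mathcal G,\|\cdot\|_\infty)+N\epsilon^2\bigr\}.$$

**Proposition 2.1.** *Let $\mu$ be a prior on $\mathcal G$, let $\pi$ be a prior on $\mathcal F$, and let $K\ge \mathrm{KL}(P^N_\mu,P^N_\pi)$. There is a constant $C$, depending only on $R$, such that*

$$\mathcal R_\mu(g_\pi)\le C\Bigl\{\frac{H_n(\mathcal G)+K}{n}+\rho\sqrt{\frac Kn}\Bigr\}$$

*for either of the following choices of $\rho$.*

*(a) $\rho=(K/n)^{1/4}$.*

*(b) $\rho^2=\{\sqrt{m(K+h)}+h\}/n+\epsilon_0^2$. Here we assume that there are at most $e^h$ linear spaces of dimension at most $m$, such that every $g-g^\circ$ with $g\in\mathcal F$ and $g^\circ\in\mathcal G$ is within uniform distance $\epsilon_0$ of one of them.*

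The proof is in Appendix B. The essential point is that $H_n(\mathcal G)$ does not appear in the second term. For $\mu=\pi_0$ we may take $K=\log(1/\lambda)$, whereas treating one test task at a time would typically force $K$ to be of order $H_n(\mathcal G)$. We separate the two quantities by drawing a second test task conditionally on a posterior sample.

## 3 Transformers and posterior regression functions

Fix $n$, $\kappa<\infty$ and a prior $\pi\ge\lambda\pi_0$. We call a predictor $\tilde f$ *well pretrained* if

$$\sup_{\mu:\,\chi^2(\mu,\pi_0)\le\kappa}\mathbb E_\mu\{\tilde f(X,\mathcal D_n)-g_\pi(X,\mathcal D_n)\}^2\le n^{-2}.$$

Ma et al. (2025, Proposition 3.2) prove the following for every prior on uniformly bounded tasks and every $\epsilon>0$. Consider softmax Transformers with at least three blocks, ReLU, GELU or SiLU activation, and sufficiently large model dimension and feed-forward width. For all sufficiently large $T$, the empirical risk minimiser on $T$ prompts from $\pi$, clipped to $[-R,R]$, satisfies $\mathbb E_\pi(\tilde f_T-g_\pi)^2\le\epsilon$.

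As in their Proposition 2.1, the Cauchy–Schwarz inequality then gives

$$\mathbb E_\mu(\tilde f_T-g_\pi)^2\le2R\sqrt{\epsilon(1+\kappa)/\lambda}.$$

Thus large Transformers trained on enough prompts are well pretrained.

Below, $\tilde f$ denotes any well pretrained predictor, which may be $g_\pi$ itself. Since $|\mathcal R_\mu(\tilde f)^{1/2}-\mathcal R_\mu(g_\pi)^{1/2}|\le1/n$, it suffices to prove our results for $g_\pi$.

## 4 Automatic in-context adaptivity and its limits

Constants in this section may depend on the function classes, on $P_X$ and on the mixture weights. They do not depend on $n$ or on the choice of component priors. They depend on $\kappa$ only where this is indicated. The proofs are in Appendix D.

### 4.1 In-context learning for Besov functions

We use the setting of Ma et al. (2025). Let $\mathcal X=[0,1]^d$, and suppose that $P_X\ge c_0\mathrm{Vol}_d$ on some cube $A$, where $c_0\in(0,1]$. Fix a Cohen–Daubechies–Vial wavelet basis whose regularity exceeds all smoothness levels considered. Let $\mathcal G_\alpha$ consist of the functions

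$$\sum_kC_02^{-\ell_0d/2}a_k\Phi_k+\sum_{\ell\ge\ell_0}\sum_{\gamma}C_02^{-\ell(\alpha+d/2)}b_{\ell,\gamma}\Psi_{\ell,\gamma},\qquad a_k,b_{\ell,\gamma}\in[-1,1].$$

This class lies between two balls of $B^\alpha_{\infty,\infty}$. Under the *wavelet prior* $\pi_\alpha$, the coefficients are independent, with densities on $[-1,1]$ between $c_0/2$ and $1/(2c_0)$.

For $0<\alpha<\beta$, define the *interference rate*

$$\Delta_n(K):=\sqrt{\frac Kn}\;\min\Bigl\{\Bigl(\frac Kn\Bigr)^{1/4},\Bigl(\frac{\sqrt K}{n}\Bigr)^{2\alpha/(4\alpha+d)}\Bigr\}.$$

Note that $\Delta_n(1)=n^{-2\beta_*/(2\beta_*+d)}$. We also write

$$K_{n,\kappa}:=\min\{\log(e+\kappa),\,n^{d/(2\beta+d)}\}.$$

**Theorem 4.1.** *Let $0<\alpha<\beta$ and $\lambda\in(0,1)$. Let $\pi_0$ and $\nu$ be any priors on $\mathcal G_\beta$ and $\mathcal G_\alpha$ respectively, and let $\pi=\lambda\pi_0+(1-\lambda)\nu$. For all $n$ and $\kappa\ge0$, with $K=\log(e+\kappa)$,*

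$$\sup_{\mu:\,\chi^2(\mu,\pi_0)\le\kappa}\mathcal R_\mu(\tilde f)\le C\Bigl\{n^{-2\beta/(2\beta+d)}+\frac Kn+\Delta_n(K)\Bigr\}.$$

*If $\pi_0=\pi_\beta$, the right-hand side may be replaced by $C\{n^{-2\beta/(2\beta+d)}+\Delta_n(K_{n,\kappa})\}$.*

For fixed $\kappa$, this is the minimax rate for smoothness $\min\{\beta,\beta_*\}$. Hence adaptivity is automatic when $\beta\le\beta_*$. The theorem covers any finite mixture: take $\alpha$ to be the lowest smoothness level, and collect all the other components in $\nu$.

### 4.2 In-context learning for multi-index models

Now let $\mathcal X$ be the unit ball of $\mathbb R^d$, and suppose that $P_X\ge c_0\mathrm{Vol}_d$ on some ball. Let $\mathcal G_{\alpha,p}$ consist of the functions $x\mapsto g\bigl((U^\top x+1_p)/2\bigr)$, where $U\in\mathbb R^{d\times p}$ has orthonormal columns and $g$ belongs to the $p$-dimensional version of $\mathcal G_\alpha$.

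**Theorem 4.2.** *Let $\mathcal A'$ be a finite set of pairs $(\alpha,p)$, and put $t:=\min_{\mathcal A'}\alpha/p$. Let $\pi$ be a mixture, with fixed positive weights, of arbitrary priors on the classes $\mathcal G_{\alpha,p}$. If $\pi_0$ is the component indexed by $(\beta,q)\in\mathcal A'$, then*

$$\sup_{\mu:\,\chi^2(\mu,\pi_0)\le\kappa}\mathcal R_\mu(\tilde f)\le C_\kappa\Bigl[n^{-2\beta/(2\beta+q)}+\min\Bigl\{n^{-3/4},\ \frac1{\sqrt n}\Bigl(\frac{\sqrt{\log(en)}}n\Bigr)^{2t/(4t+1)}\Bigr\}\Bigr].$$

Adaptivity is therefore automatic if $\beta/q\le3/2$ or $\beta/q<4t+1/2$. This includes the single-index experiments of Ma et al., in which the smoothness ranges from $2$ to $4$.

### 4.3 Lower bounds on the ICL excess risk

**Theorem 4.3.** *Fix $\lambda\in(0,1)$, and write $\pi=\lambda\pi_0+(1-\lambda)\nu$. In (a) and (b), take the setting of Section 4.1 with $\alpha<\beta$ and $\pi_0=\pi_\beta$.*

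*(a) There exist $c,n_0>0$ with the following property. For all $n\ge n_0$ and $\kappa\ge0$, there are a finitely supported prior $\nu$ on $\mathcal G_\alpha$ and a test distribution $\mu$ with $\chi^2(\mu,\pi_\beta)\le\kappa$ such that*

$$\mathcal R_\mu(\tilde f)\ge c\bigl\{n^{-2\beta/(2\beta+d)}+\Delta_n(K_{n,\kappa})\bigr\}.$$

*(b) Let $\beta>\beta_*$ and $\eta_n\downarrow0$. There is a prior $\nu$ on $\mathcal G_\alpha$, not depending on $n$, such that every sequence of well pretrained predictors satisfies*

$$\limsup_{n\to\infty}\frac{\mathcal R_{\pi_\beta}(\tilde f_n)}{\eta_n\,n^{-2\beta_*/(2\beta_*+d)}}=\infty.$$

*(c) In the setting of Section 4.2, suppose that $\beta/q>\max\{4\alpha/p+1/2,\,3/2\}$. There are priors $\pi_0$ on $\mathcal G_{\beta,q}$ and $\nu$ on $\mathcal G_{\alpha,p}$, not depending on $n$, such that*

$$\limsup_{n\to\infty}n^{2\beta/(2\beta+q)}\mathcal R_{\pi_0}(\tilde f_n)=\infty.$$

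Theorems 4.1 and 4.3(a) together give

$$\sup_\nu\ \sup_{\mu:\,\chi^2(\mu,\pi_\beta)\le\kappa}\mathcal R_\mu(g_\pi)\asymp n^{-2\beta/(2\beta+d)}+\Delta_n(K_{n,\kappa}),$$

uniformly in $\kappa$. When $K_{n,\kappa}=n^{d/(2\beta+d)}$, the second term dominates by a power of $n$ for every $\alpha<\beta$. So automatic adaptivity never holds uniformly over individual tasks. It is a property of the average risk over a test distribution, and a bound that is uniform over tasks cannot establish it.

The limit superior in (b) cannot be replaced by a limit inferior. By the chain rule, the expected Kullback–Leibler divergences between the predictive laws under $\pi_\beta$ and $\pi$ sum over $n$ to at most $\log(1/\lambda)$. These laws are uniformly sub-Gaussian, so $\sum_n\{\mathcal R_{\pi_\beta}(g_\pi)-\mathcal R_{\pi_\beta}(g_{\pi_\beta})\}<\infty$. This is why bounds averaged over context lengths do not reveal the threshold.

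## 5 Conclusion

Pretraining on a mixture gives adaptivity, with no assumption on the component distributions, up to smoothness $\max\{4\alpha+d/2,\,3d/2\}$ and no further. Beyond that level, or under sufficiently large distribution shift, some control of the hard component is necessary.

As in Ma et al. (2025), we do not quantify the size of the Transformer or the amount of pretraining. The pools in our lower bound have superpolynomial size, and we do not know whether Transformers of polynomial size can suffer the same interference. For multi-index models, the boundary case $\beta/q=4t+1/2>3/2$ is settled only up to a logarithmic factor.

## A Notation and the fixed-design experiment

Condition on covariates $X_1,\dots,X_N$, called the *design*. We identify a function with its vector of values at these points, and use the Euclidean norm and inner product on $\mathbb R^N$. Let $p_g$ be the Gaussian density with mean $g$ and identity covariance, and let $p_\pi:=\int p_g\,d\pi(g)$.

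Draw $g^\circ\sim\mu$ and set $Y=g^\circ+Z$, where $Z$ is an independent standard Gaussian vector. Then draw $g$ from the posterior $\pi(\cdot\mid Y)$, independently of $g^\circ$ given $Y$, and set $W:=Y-g$. Thus $g^\circ-g=W-Z$. The draw $g$ may carry a label, such as its mixture component, in which case conditioning on $g$ includes the label. Define

$$\mathcal E:=\mathbb E\|\mathbb E(g\mid Y)-g^\circ\|^2,\qquad S:=\mathbb E\|g-g^\circ\|^2,$$

$$K_X:=\mathrm{KL}(p_\mu,p_\pi),\qquad D:=\mathbb E\,\mathrm{KL}(p_{g^\circ},p_\pi)=I(g^\circ;Y)+K_X,$$

where $I$ denotes mutual information.

Write $H=H_n(\mathcal G)$, which we may assume is finite. Fix an $\epsilon$-net of $\mathcal G$ whose log-cardinality is at most $H-N\epsilon^2$. For $f\in\mathcal G$, let $[f]$ be the first net point within $\epsilon$ of $f$ on the design, so that $\|f-[f]\|^2\le H$. Comparing $p_{g^\circ}$ with the uniform mixture over the net gives $I(g^\circ;Y)\le H$. Hence $D\le H+K_X$.

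For a random vector $V$ and a random element $U$, let $\mathcal K(V\mid U)$ be the expected Kullback–Leibler divergence of the conditional law of $V$ given $U$ from the standard Gaussian law.

**Lemma A.1.** *We have $\mathcal K(W\mid g)\le K_X$ and $\mathcal K(W\mid g,g^\circ)\le D$. Moreover,*

$$\mathcal E=\mathbb E\langle W,g^\circ-g\rangle=\frac S2+D-\mathbb E\,\mathrm{KL}\bigl(\pi(\cdot\mid Y),\pi\bigr).\tag{2}$$

*Proof.* The law of $(g,Y)$ has density $p_\mu(y)/p_\pi(y)$ with respect to $\pi(dg)\,p_g(y)\,dy$. Its divergence from that law is therefore $K_X$, and the chain rule gives the first bound. The same argument conditionally on $g^\circ$ gives the second.

The Jacobian of $y\mapsto\mathbb E(g\mid Y=y)$ is the posterior covariance, which is bounded. By Stein's lemma,

$$\mathbb E\langle Z,g-g^\circ\rangle=\mathbb E\operatorname{tr}\operatorname{Cov}(g\mid Y)=S-\mathcal E.$$

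This gives the first equality in (2). It also gives

$$\mathbb E\log\frac{p_g(Y)}{p_{g^\circ}(Y)}=\mathbb E\langle Z,g-g^\circ\rangle-\frac S2=\frac S2-\mathcal E.$$

Dividing numerator and denominator by $p_\pi(Y)$ shows that the left-hand side equals $\mathbb E\,\mathrm{KL}(\pi(\cdot\mid Y),\pi)-D$. ∎

## B Proof of Proposition 2.1

We first work conditionally on the design.

**Step 1: a second test task.** Given $g$, let $(g',Y')$ be a conditionally independent copy of $(g^\circ,Y)$. Put $Z'=Y'-g'$, $W'=Y'-g$ and

$$v:=g^\circ-g'=(W-Z)-(W'-Z').$$

By symmetry, $\mathbb E\|v\|^2=2\,\mathbb E\langle v,W-Z\rangle$.

Conditional independence and Lemma A.1 give $\mathcal K(W\mid g,g^\circ,g')\le D$. Since $g'\to Y'\to g\to(g^\circ,Y)$ is a Markov chain, we also have

$$\mathcal K(Z\mid g^\circ,g')=I(Z;g'\mid g^\circ)\le I\bigl((g^\circ,Y);g'\bigr)\le I(Y';g')\le D.$$

Two applications of Lemma E.1(a) yield $\mathbb E\|v\|^2\le4(2D\,\mathbb E\|v\|^2)^{1/2}$. Hence $\mathbb E\|v\|^2\le32D$.

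Next, $\mathcal K(W\mid g,g')=\mathcal K(W\mid g)\le K_X$ and $\mathbb E\|g'-g\|^2=S$. By (2) and Lemma E.1(a),

$$\mathcal E=\mathbb E\langle W,v\rangle+\mathbb E\langle W,g'-g\rangle\le8D+\sqrt{2K_XS}.\tag{3}$$

**Step 2: the posterior spread.** In case (b), let $P_j$ be the orthogonal projection onto the restriction of the $j$th space to the design, and let $m_j\le m$ be its rank. Choose the index $j$, as a function of $(g,g^\circ)$, to minimise $\|(I_N-P_j)(g-g^\circ)\|$. Put $S_1:=\mathbb E\|P_j(g-g^\circ)\|^2$, so that $S\le S_1+N\epsilon_0^2$.

We expand $\|P_jZ\|^2$ using $Z=W+g-g^\circ$, and apply Lemmas A.1 and E.1:

$$\begin{aligned}S_1&=\mathbb E(\|P_jZ\|^2-m_j)+\mathbb E(m_j-\|P_jW\|^2)-2\,\mathbb E\langle W,P_j(g-g^\circ)\rangle\\&\le4\sqrt{m(K_X+h)}+2h+2\sqrt{2DS_1}.\end{aligned}$$

Since $2\sqrt{2DS_1}\le S_1/2+4D$, we obtain

$$S\le8\sqrt{m(K_X+h)}+4h+8D+N\epsilon_0^2.\tag{4}$$

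In case (a), the single projection $I_N$ gives (4) with $m=N$ and $h=\epsilon_0=0$.

**Step 3: a new query.** Now average over the design. We have $\mathbb EK_X\le K$ and $\mathbb ED\le H+K$. By (3), (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathcal E\le C\bigl(H+K+\rho\sqrt{nK}\bigr).$$

By exchangeability, $\mathbb E\,\mathcal E/N$ is the mean squared error at $X_N$ of the posterior mean given all $N$ examples.

Condition on $g^\circ$, on the first $n$ examples and on $X_N$. Apply Lemma E.2(a) to the law of $\delta=g(X_N)-g^\circ(X_N)$ under $\pi(\cdot\mid\mathcal D_n)$. The last example updates this law by exactly the factor $\Lambda$ in that lemma. Therefore $\mathcal R_\mu(g_\pi)\le C\,\mathbb E\,\mathcal E/N$, which completes the proof. ∎

## C Interference from a finite pool of tasks

Let $\psi_1,\dots,\psi_J:\mathcal X\to[-1,1]$ have disjoint supports, each of $P_X$-mass at most $1/m$, where $0<m\le N$. For $a\in(0,1]$ and $e\in\{-1,1\}^J$, put

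$$u_e:=a\sum_ke_k\psi_k,\qquad r^2:=N\,\mathbb E\,u_e(X)^2\le Na^2.$$

The quantity $r$ does not depend on $e$.

**Proposition C.1.** *There is an absolute constant $C_*$ with the following property. Let $\pi_0$ and $\mu$ be priors on $\mathcal G$, and let $s\ge1$ satisfy*

$$N^2a^4\le ms^2\qquad\text{and}\qquad P^N_\mu\bigl(p_\mu\ge e^{C_*(s^2-1)}p_{\pi_0}\bigr)\ge0.9.\tag{5}$$

*Then there is a finitely supported prior $\nu$ on $\{g+u_e:g\in\mathcal G,\ e\in\{-1,1\}^J\}$ such that $\pi=\lambda\pi_0+(1-\lambda)\nu$ satisfies*

$$N\mathcal R_\mu(g_\pi)\ge c\,rs-CB,\qquad B:=H+\mathrm{KL}(\mu,\pi_0)+s^2+a^2r^2\log N.$$

*The constants $c,C>0$ depend only on $R$ and $\lambda$.*

The second condition in (5) holds trivially when $\mu=\pi_0$ and $s=1$.

*Proof.* We may assume that $H\le rs$ and $r\ge C_2s$, where $C_2\ge2$ is an absolute constant chosen in Step 1. Otherwise the claimed bound is non-positive once $C$ is large enough.

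Let $M:=\lceil e^{r^2/2-rs}\rceil$. Draw $M$ independent pairs $(g_j,e_j)$, where $g_j\sim\mu$ and $e_j$ is an independent uniform sign vector. Let $\nu$ be the empirical measure of the functions $g_j+u_{e_j}$. We call these pairs the *pool*. It suffices to prove the bound on average over the pool.

Let $n_k$ be the number of design points in the support of $\psi_k$. Put $\hat r:=\|u_e\|$, which does not depend on $e$. Binomial moments and the bound $\operatorname{Var}(\hat r^2)\le Na^4\le s^2$ give

$$\mathbb E\sum_kn_k^2\le\frac{2N^2}m,\qquad\mathbb E|\hat r^2-r^2|\le s,\qquad\mathbb E\max_kn_k\le\frac{2N}m+\log(3N).\tag{6}$$

The last bound follows from Jensen's inequality and $\sum_k\mathbb E(e^{n_k}-1)\le2Ne^{2N/m}$.

**Step 1: the pool receives constant posterior weight.** Put $\tau:=1-C_2s/r\in[0,1]$. Under an auxiliary law $Q'$, draw the design, $g\sim\mu$, uniform signs $e$ and a standard Gaussian vector $W$, all independently. Set $Y=g+\tau u_e+W$, and let $p'$ be the density of $Y$ given the design.

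Under a second law $Q$, draw the design and $Y$ from $P_\mu^N$. Then draw $(g,e)$ from its conditional law under $Q'$, and again put $W=Y-g-\tau u_e$.

Since $\log\cosh x\ge x^2/2-x^4/12$, the divergence of $N(0,1)$ from the equal mixture of $N(\pm b,1)$ is at most $b^4/4$. The vectors $\psi_k$ are orthogonal, with $\|\psi_k\|^2\le n_k$. By joint convexity of the divergence, (5) and (6),

$$\mathrm{KL}(Q,Q')=\mathbb E\,\mathrm{KL}(p_\mu,p')\le\frac{a^4}4\,\mathbb E\sum_kn_k^2\le\frac{s^2}2.$$

Let $\Omega$ be the event that $|\hat r^2-r^2|\le100s$ and $\sum_kn_k^2\le100N^2/m$. By (6), it has probability at least $0.97$ under both laws. On $\Omega$ we have $\hat r\le11r$. Given a design in $\Omega$, each of the following fails with $Q'$-probability at most $e^{-100s^2}$:

1. $p'\ge e^{-100s^2}p_\mu$;
2. $p'\ge e^{-100s^2-H}p_{[g]}$;
3. $\langle g-[g],u_e\rangle\le150s^2$;
4. $\langle W,g-[g]+\tau u_e\rangle\le15s(\sqrt H+\hat r)$;
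5. $\langle W,u_e\rangle\ge-15s\hat r$.

Items 1 and 2 use the bound $Q'(p'<x\bar p)\le x$, which holds for any density $\bar p$. For item 2, take $\bar p$ to be the uniform mixture over the net. Items 4 and 5 are Gaussian tail bounds. Item 3 is Hoeffding's inequality in the signs, with variance proxy at most

$$a^2\epsilon^2\sum_kn_k^2\le\frac{100Na^2H}m\le\frac{100s^2H}{Na^2}\le\frac{100s^2H}{r^2}\le100s^2.$$

For any event $F$, we have $Q(F)\le\{\mathrm{KL}(Q,Q')+\log2\}/\log\{1/Q'(F)\}$. Apply this to the event that $\Omega$ holds and one of the five items fails. It follows that $\Omega$ and all five items hold together with $Q$-probability at least $0.95$.

On this event, items 2–4 give

$$\begin{aligned}\log\frac{p_{g+\tau u_e}}{p'}&\le100s^2+H+\tfrac12\|g-[g]+\tau u_e\|^2+\langle W,g-[g]+\tau u_e\rangle\\&\le\frac{\tau^2r^2}2+C_1rs.\end{aligned}$$

Here we used only $1\le s\le r$, $H\le rs$ and $\tau\in[0,1]$, so $C_1$ is absolute and does not depend on $C_2$. Set $C_2:=2C_1+2$. Since $\tau^2\le\tau$, the last expression is at most $r^2/2-rs\le\log M$. Item 5 gives, for an absolute constant $C_3$,

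$$\log\frac{p_{g+u_e}}{p_{g+\tau u_e}}=(1-\tau)\langle W,u_e\rangle-\frac{(1-\tau)^2\hat r^2}2\ge-C_3s^2.$$

Given the data, call $(g,e)$ *good* if

$$p_{g+\tau u_e}\le Mp',\qquad p_{g+u_e}\ge e^{-C_3s^2}p_{g+\tau u_e},\qquad p'\ge e^{-100s^2}p_\mu.$$

Let $\omega$ be the conditional probability under $Q'$ that $(g,e)$ is good, given the data. We have shown that $\omega$ has mean at least $0.95$ under $P_\mu^N$. Hence $\omega\ge1/2$ with probability at least $0.9$.

For such data, consider

$$G:=\frac1M\sum_{j=1}^M\frac{p_{g_j+\tau u_{e_j}}}{p'}\,\mathbb 1\{(g_j,e_j)\text{ is good}\}.$$

Over the draw of the pool, $G$ has mean $\omega$ and variance at most $\omega$. By the Paley–Zygmund inequality, $G\ge1/4$ with probability at least $1/12$. In that case $p_\nu\ge e^{-C_*s^2}p_\mu/4$, where $C_*:=C_3+100$.

Combining this with (5), we have $p_\nu\ge e^{-C_*}p_{\pi_0}/4$ with probability at least $0.8/12$. The posterior weight $w:=(1-\lambda)p_\nu/p_\pi$ of the pool therefore satisfies

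$$\mathbb Ew\ge c.\tag{7}$$

**Step 2: cross terms.** Condition on the design, $g^\circ$ and $g_1,\dots,g_M$, and let $v_1,\dots,v_M$ be vectors determined by these. Define

$$\Xi:=\max_j\bigl(4|\langle u_{e_j},v_j\rangle|-\|v_j\|^2\bigr)_+,\qquad n_*:=1\vee\max_kn_k.$$

By Bessel's inequality, $\langle u_{e_j},v_j\rangle$ is sub-Gaussian with variance proxy $a^2n_*\|v_j\|^2$. Consequently,

$$\mathbb E\exp\Bigl\{\frac{\pm4\langle u_{e_j},v_j\rangle-\|v_j\|^2}{8a^2n_*}\Bigr\}\le1.$$

The conditional mean of $\Xi$ is thus at most $8a^2n_*\log(2M+1)\le8a^2n_*r^2$. By (5) and (6),

$$\mathbb E\,\Xi\le C(s^2+a^2r^2\log N)\le CB.\tag{8}$$

**Step 3: the unperturbed part of the posterior is accurate.** Return to the experiment of Appendix A. From now on, expectations (including those defining $\mathcal E$ and $S$) also average over the design and the pool.

Label the posterior draw by $j\in\{0,\dots,M\}$, where $j=0$ denotes the component $\pi_0$. Write $g=\bar g+u$, where $(\bar g,u)=(g_j,u_{e_j})$ if $j\ge1$, and $u=0$ otherwise. For every design and pool,

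$$D\le H+\mathrm{KL}(\mu,\pi_0)+\log(1/\lambda)\le CB.$$

Put $v:=[\bar g]-g^\circ$, so that $v=Z-W-(\bar g-[\bar g])-u$. Given the design and the pool, $\mathcal K(Z\mid g^\circ,[\bar g])\le H$, because $[\bar g]$ takes at most $e^H$ values. Take the inner product of the last identity with $v$. Lemmas A.1 and E.1(a), together with Step 2 for $v_j=[g_j]-g^\circ$, give

$$\mathbb E\|v\|^2\le C\bigl(B\,\mathbb E\|v\|^2\bigr)^{1/2}+\tfrac14\mathbb E\|v\|^2+\tfrac14\mathbb E\,\Xi.$$

By (8), it follows that

$$\mathbb E\|\bar g-g^\circ\|^2\le CB.\tag{9}$$

The same argument applies to the prior $\pi_0$ alone, with $u=0$. For that prior, both $S$ and $D$ are therefore at most $CB$. Since the left-hand side of (2) is non-negative,

$$\mathbb E\,\mathrm{KL}\bigl(\pi_0(\cdot\mid Y),\pi_0\bigr)\le CB.\tag{10}$$

**Step 4: the error on the design.** The chain rule for the labelled mixture and (10) give

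$$\mathbb E\,\mathrm{KL}\bigl(\pi(\cdot\mid Y),\pi\bigr)\le\log\frac1{\lambda\wedge(1-\lambda)}+(\log M)\,\mathbb Ew+CB.$$

Now apply Step 2 with $v_j=g_j-g^\circ$. On the event $j\ge1$, we have $\|g-g^\circ\|^2\ge\hat r^2-\Xi/2$. By (6) and (8), $S\ge r^2\,\mathbb Ew-CB$.

Insert these two bounds in (2). Since $D\ge0$ and $\log M\le r^2/2-rs+1$, (7) yields

$$\mathcal E\ge\Bigl(\frac{r^2}2-\log M\Bigr)\mathbb Ew-CB\ge c\,rs-CB.\tag{11}$$

**Step 5: a new query.** Condition on the pool, $g^\circ$, the first $n$ examples and $X_N$. Let $\langle\cdot\rangle$ denote expectation under the posterior given those $n$ examples. Put

$$\delta=(g-g^\circ)(X_N),\qquad\bar\delta=(\bar g-g^\circ)(X_N).$$

Since $|\delta-\bar\delta|\le a$ and $|\bar\delta|\le2R$, we have $\langle\delta^2\rangle^2\le8a^4+32R^2\langle\bar\delta^2\rangle$. Lemma E.2(c), exchangeability and (9) give $N\,\mathbb E\langle\bar\delta^2\rangle\le CB$. Also $Na^4\le s^2\le B$. Hence, by Lemma E.2(b),

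$$\mathcal E\le CN\,\mathbb E\bigl(\langle\delta\rangle^2+\langle\delta^2\rangle^2\bigr)\le CN\,\mathbb E\,\mathcal R_\mu(g_\pi)+CB.$$

Together with (11), this proves the proposition. ∎

## D Proofs for Section 4

### D.1 Properties of the wavelet classes

We use three standard facts; see Giné and Nickl (2021, Section 4.3).

**(W1)** We have $\log\mathcal N(\epsilon,\mathcal G_\beta,\|\cdot\|_\infty)\le C\epsilon^{-d/\beta}$. Hence $H_n(\mathcal G_\beta)\le Cn^{d/(2\beta+d)}$.

**(W2)** For every $m\ge1$, there is a linear space of dimension at most $m$ that approximates each element of $\mathcal G_\alpha$ uniformly within $Cm^{-\alpha/d}$.

**(W3)** We have $\|\Psi_{\ell,\gamma}\|_\infty\le C_\Psi2^{\ell d/2}$. For all large $\ell$, there is a set $\Gamma'_\ell$ of indices, with $|\Gamma'_\ell|\asymp2^{\ell d}$, whose wavelets have disjoint supports contained in $A$.

After discarding the half of $\Gamma'_\ell$ whose supports have the largest $P_X$-mass, we may assume that each support has mass at most $1/m_\ell$, where $m_\ell=c2^{\ell d}$. The functions $\psi_\gamma:=\Psi_{\ell,\gamma}/(C_\Psi2^{\ell d/2})$ for $\gamma\in\Gamma'_\ell$ then satisfy $\mathbb E\sum_\gamma\psi_\gamma(X)^2\ge c$.

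Let $\varphi\le1/c_0$ be the density, with respect to $P_X$, of Lebesgue measure restricted to $A$. For $\gamma\in\Gamma'_\ell$, the statistic $Y\varphi(X)\Psi_{\ell,\gamma}(X)$ is unbiased for the corresponding wavelet coefficient of the task.

We also use two results of Ma et al. (2025).

**(M1)** (Their Lemma F.2.) For every $g^\circ\in\mathcal G_\beta$,

$$\pi_\beta\bigl(\|g-g^\circ\|_\infty^2\le Cn^{-2\beta/(2\beta+d)}\bigr)\ge\exp\bigl(-Cn^{d/(2\beta+d)}\bigr).$$

**(M2)** (Their Theorem 4.4(a).) We have $\inf_f\mathcal R_{\pi_\beta}(f)\ge cn^{-2\beta/(2\beta+d)}$.

### D.2 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We may assume that $K\le n$, since the risk is bounded. By (1), $\mathrm{KL}(P_\mu^N,P_\pi^N)\le CK$.

Apply Proposition 2.1(a), and also Proposition 2.1(b) with

$$h=0,\qquad m=(n/\sqrt K)^{2d/(4\alpha+d)},\qquad\epsilon_0=Cm^{-\alpha/d}.$$

The latter choice is allowed by (W2), because $\mathcal G_\beta\subseteq\mathcal G_\alpha$. Taking the smaller of the two bounds and using (W1) proves the first claim.

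If $\pi_0=\pi_\beta$, restrict the integral defining $p_\pi$ to the ball in (M1) and apply Jensen's inequality. This gives $\mathrm{KL}(p_{g^\circ},p_\pi)\le Cn^{d/(2\beta+d)}$ for every $g^\circ\in\mathcal G_\beta$ and every design. By convexity and (1), $\mathrm{KL}(P^N_\mu,P^N_\pi)\le CK_{n,\kappa}$. The second claim follows in the same way as the first. ∎

*Proof of Theorem 4.2.* The link functions are uniformly Hölder continuous with some positive exponent. So, at a uniform cost of $1/n$, each matrix $U$ may be replaced by an element of a net of matrices with orthonormal columns, of cardinality at most $(en)^C$. With (W1), this gives $H_n(\mathcal G_{\beta,q})\le Cn^{q/(2\beta+q)}$.

For each matrix in these nets, compose the space from (W2) with the corresponding affine map. Then take all pairwise sums of the resulting spaces. Proposition 2.1(b) applies with dimension $2m$, with $h=C\log(en)$ and with $\epsilon_0=Cm^{-t}+2/n$. By (1), we may take $K=C_\kappa$.

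The choice $m=\{n/\sqrt{\log(en)}\}^{2/(4t+1)}$ gives the second term in the minimum. Proposition 2.1(a) gives the first. ∎

### D.3 Proof of Theorem 4.3

We need two lemmas. The first constructs a distribution shift that is visible in the prompt.

**Lemma D.1.** *There exist $K_0\ge2$ and $c_1>0$ such that, whenever $K_0\le K\le n^{d/(2\beta+d)}$, some $\mu$ satisfies*

$$\frac{d\mu}{d\pi_\beta}\le e^{K/2}\qquad\text{and}\qquad P_\mu^N(p_\mu\ge e^{c_1K}p_{\pi_\beta})\ge0.9.$$

*Proof.* Take the largest $\ell$ with $|\Gamma'_\ell|\log(8/c_0^2)\le K/2$. For large $K_0$, we have $|\Gamma'_\ell|\asymp2^{\ell d}\asymp K$. Let $\mu$ be $\pi_\beta$ conditioned on $b_{\ell,\gamma}\ge1-c_0/4$ for all $\gamma\in\Gamma'_\ell$. These independent events each have probability at least $c_0^2/8$, which gives the density bound.

Let $\bar b$ be the average of these coefficients. Under $\pi_\beta$, each has mean at most $1-c_0$. By Hoeffding's inequality, $\pi_\beta(\bar b\ge1-3c_0/4)\le e^{-cK}$.

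Define

$$f:=\frac{\varphi\sum_{\gamma\in\Gamma'_\ell}\Psi_{\ell,\gamma}}{|\Gamma'_\ell|\,C_02^{-\ell(\beta+d/2)}},\qquad\hat b:=\frac1N\sum_{i=1}^NY_if(X_i).$$

Then $\|f\|_\infty\le CK^{\beta/d}$. Given the task, $\hat b$ has mean $\bar b$ and is sub-Gaussian with variance proxy $CK^{2\beta/d}/N\le C/K$.

Hence the event $F=\{\hat b\ge1-c_0/2\}$ satisfies $P_\mu^N(F^c)\le e^{-cK}$ and $P^N_{\pi_\beta}(F)\le2e^{-cK}$. Splitting on $F$ gives

$$P_\mu^N(p_\mu<e^{cK/2}p_{\pi_\beta})\le e^{-cK}+2e^{-cK/2},$$

which is at most $0.1$ for large $K_0$. ∎

The second lemma combines pools for different context lengths into one prior. Call a task $f$ *distinguishable* from $\pi_0$ if it can be tested against $\pi_0$, from $k$ examples, with both error probabilities exponentially small in $k$.

**Lemma D.2.** *Let $\Delta_n\ge1/n$. Suppose that for each $\lambda'\in(0,1)$ there is $c(\lambda')>0$ with the following property. For all large $n$, some finitely supported prior $\nu'$ on $\mathcal F$, whose atoms are distinguishable from $\pi_0$, satisfies*

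$$\mathcal R_{\pi_0}\bigl(g_{\lambda'\pi_0+(1-\lambda')\nu'}\bigr)\ge c(\lambda')\Delta_n.$$

*Then, for any $\lambda\in(0,1)$ and $\eta_n\downarrow0$, there is a single prior $\nu$ on $\mathcal F$ such that $\pi=\lambda\pi_0+(1-\lambda)\nu$ satisfies $\limsup_n\mathcal R_{\pi_0}(g_\pi)/(\eta_n\Delta_n)=\infty$.*

*Proof.* We may assume that $\eta_n\ge1/n$. Posterior means are unchanged by rescaling the prior, so we allow finite measures as priors. If $\pi'\ge\lambda\pi_0$, then

$$|g_{\pi'+\zeta}-g_{\pi'}|\le2R\min\Bigl\{1,\frac{p_\zeta}{\lambda p_{\pi_0}}\Bigr\},$$

where the densities now refer to $n$ examples. Therefore

$$\mathbb E_{\pi_0}(g_{\pi'+\zeta}-g_{\pi'})^2\le\frac{4R^2}\lambda\,O_n(\zeta),\qquad O_n(\zeta):=\int dP^n_{\pi_0}\wedge dP^n_\zeta.\tag{12}$$

The overlap $O_n(\zeta)$ is monotone and subadditive in $\zeta$, and is at most the total mass of $\zeta$.

Set $z_1=1-\lambda$. At stage $k$, put $\lambda'=\lambda/(\lambda+z_k)$. Choose $n_k>n_{k-1}$ so large that the hypothesis supplies a prior $\nu_k$ at length $n_k$, and so that

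$$c(\lambda')\ge k\eta_{n_k},\qquad\sum_{j<k}O_{n_k}(\nu_j)\le n_k^{-2}.$$

Then set $z_{k+1}=\min\{z_k/2,n_k^{-2}\}$. Finally, define $\nu$ by $(1-\lambda)\nu=\sum_k(z_k-z_{k+1})\nu_k$.

Both $\pi$ and $\lambda\pi_0+z_k\nu_k$ are obtained from $\lambda\pi_0+(z_k-z_{k+1})\nu_k$ by adding a measure whose overlap at length $n_k$ is at most $2n_k^{-2}$. By (12), at that length,

$$\mathcal R_{\pi_0}(g_\pi)^{1/2}\ge(k\eta_{n_k}\Delta_{n_k})^{1/2}-\frac C{n_k}\ge(\sqrt k-C)(\eta_{n_k}\Delta_{n_k})^{1/2}.\qquad∎$$

*Proof of Theorem 4.3.* (a) Let $K=K_{n,\kappa}$. If $K<K_0$, take $\mu=\pi_\beta$ and $s=1$. Otherwise take $\mu$ from Lemma D.1 and $s^2=1+c_1K/C_*$; then $\chi^2(\mu,\pi_\beta)\le\sqrt{e+\kappa}-1\le\kappa$. In both cases, $s^2\asymp K$, $\mathrm{KL}(\mu,\pi_\beta)\le K$, and the second condition in (5) holds.

Put

$$m_*:=\min\bigl\{n,(n/\sqrt K)^{2d/(4\alpha+d)}\bigr\},\qquad\rho:=\frac{(m_*K)^{1/4}}{\sqrt n}.$$

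Then $\Delta_n(K)=\rho\sqrt{K/n}$ and $\rho\le m_*^{-\alpha/d}$. Also $m_*\to\infty$, uniformly in $\kappa$.

Take the largest $\ell$ with $m_\ell\le m_*$. Use the functions $\psi_\gamma$ of Appendix D.1, with $m=m_\ell$ and $a=c_2\rho$. If $c_2$ is small enough, the first condition in (5) holds. For such $c_2$ and large $n$, we also have

$$C_02^{-\ell\beta}+a/C_\Psi\le C_02^{-\ell\alpha},$$

so that $g+u_e\in\mathcal G_\alpha$ for every $g\in\mathcal G_\beta$.

Now $r\asymp\rho\sqrt n$, and hence $rs\asymp n\Delta_n(K)$. Since $\rho\le(K/n)^{1/4}$ and $K\le n^{d/(2\beta+d)}$,

$$\frac{a^2r^2\log N}{rs}\le C\Bigl(\frac Kn\Bigr)^{1/4}\log N\to0,$$

uniformly in $\kappa$. The other terms in $B$ are at most $Cn^{d/(2\beta+d)}$. For large $n$, Proposition C.1 therefore gives

$$\mathcal R_\mu(g_\pi)\ge c\Delta_n(K)-Cn^{-2\beta/(2\beta+d)}.\tag{13}$$

If $c\Delta_n(K)\ge2Cn^{-2\beta/(2\beta+d)}$, this proves (a). Otherwise (a) follows from (M2), with $\mu=\pi_\beta$ and any $\nu$.

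(b) Take $\kappa=0$, so that $K=1$ and $\mu=\pi_\beta$. Since $\beta>\beta_*$, (13) gives a lower bound of order $\Delta_n(1)$ for every fixed mixture weight.

Here $a\asymp2^{-\ell\max\{\alpha,d/4\}}$, which is of larger order than $2^{-\ell\beta}$. For large $n$, each atom of the pool therefore has a coefficient indexed by $\Gamma'_\ell$ that is larger in modulus than $\mathcal G_\beta$ allows. The sample mean of $Y\varphi(X)\Psi_{\ell,\gamma}(X)$ distinguishes that atom from $\pi_\beta$. Lemma D.2 completes the proof.

(c) Let $\pi_0=\mu$ be the point mass at the zero function, and let $U$ consist of the first $p$ columns of the identity matrix. The law of $(U^\top X+1_p)/2$ dominates a multiple of Lebesgue measure on a cube in $[0,1]^p$.

Repeat the construction in (a) in dimension $p$, composed with this map, taking $\mathcal G=\{0\}$ and $K=s=H=1$. Proposition C.1 gives a prior on $\mathcal G_{\alpha,p}$ for which the risk is at least $cn^{-2b/(2b+1)}$ for large $n$, where $b=\max\{4\alpha/p+1/2,\,3/2\}<\beta/q$. Its atoms are non-zero in $L^2(P_X)$, so they are distinguishable from $\pi_0$. The claim follows from Lemma D.2 with $\eta_n=1/\log(en)$. ∎

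## E Auxiliary lemmas

The first lemma collects standard consequences of the Donsker–Varadhan variational formula.

**Lemma E.1.** *Suppose that $\mathcal K(V\mid U)\le L$.*

*(a) For every bounded vector-valued function $v$,*

$$|\mathbb E\langle V,v(U)\rangle|\le\bigl(2L\,\mathbb E\|v(U)\|^2\bigr)^{1/2}.$$

*(b) Let $(P_j)$ be at most $e^h$ orthogonal projections, of ranks $m_j\le m$, and let $Z$ be standard Gaussian. Then*

$$\mathbb E\max_j(m_j-\|P_jV\|^2)\le2\sqrt{m(L+h)},\qquad\mathbb E\max_j(\|P_jZ\|^2-m_j)\le2\sqrt{mh}+2h.$$

*Proof.* Apply the variational formula conditionally on $U$. For $x>0$, it gives $\pm x\,\mathbb E\langle V,v(U)\rangle\le L+x^2\,\mathbb E\|v(U)\|^2/2$. Optimising over $x$ proves (a).

For (b), we have $\log\mathbb Ee^{x(m_j-\|P_jZ\|^2)}\le mx^2$ for $x>0$. Bounding the maximum of the exponentials by their sum, the variational formula gives $x\,\mathbb E\max_j(m_j-\|P_jV\|^2)\le L+h+mx^2$. Optimising over $x$ proves the first bound.

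Finally, $\|P_jZ\|^2-m_j$ is sub-Gamma in the right tail, with variance parameter $2m$ and scale parameter $2$. The second bound is the corresponding maximal inequality (Boucheron et al., 2013, Corollary 2.6). ∎

The second lemma describes the effect of one more example on a posterior.

**Lemma E.2.** *Let $\delta$ and $F\ge0$ be random variables with $|\delta|\le b$, and write $\langle\cdot\rangle$ for expectation over them. Let $\xi\sim N(0,1)$ be independent of them, and put*

$$\Lambda:=e^{\delta\xi-\delta^2/2},\qquad\hat\delta:=\langle\delta\Lambda\rangle/\langle\Lambda\rangle.$$

*There is a constant $C$, depending only on $b$, such that:*

*(a) $\langle\delta\rangle^2\le C\,\mathbb E_\xi\hat\delta^2$;*

*(b) $\mathbb E_\xi\hat\delta^2\le C(\langle\delta\rangle^2+\langle\delta^2\rangle^2)$;*

*(c) $\langle F\rangle\le C\,\mathbb E_\xi\{\langle F\Lambda\rangle/\langle\Lambda\rangle\}$.*

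*Proof.* Since $\mathbb E_\xi\Lambda=1$, we have $\langle\delta\rangle=\mathbb E_\xi(\hat\delta\langle\Lambda\rangle)$. Also $\mathbb E_\xi\langle\Lambda\rangle^2\le e^{b^2}$, so (a) follows from the Cauchy–Schwarz inequality.

Next, $e^{-b|\xi|-b^2/2}\le\Lambda\le e^{b|\xi|}$. Hence $\Lambda/\langle\Lambda\rangle\ge e^{-2b|\xi|-b^2/2}$, which gives (c).

Finally, $|\Lambda-1|\le|\delta|(|\xi|+b)e^{b|\xi|}$, so

$$|\hat\delta|\le e^{b|\xi|+b^2/2}\bigl\{|\langle\delta\rangle|+\langle\delta^2\rangle(|\xi|+b)e^{b|\xi|}\bigr\}.$$

Squaring and integrating over $\xi$ proves (b). ∎
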